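\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\EP}{\pi^{\mathrm{EP}}}
\newcommand{\CR}{\operatorname{CR}}

\title{Two Short Proofs for the Escalator:\\ Optimal and Competitive Routing of LLM Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:} A firm pays for repeated attempts by large language models on a task of unknown difficulty. Bu, Tang, and Zhang (2026) prove two theorems about Escalator policies, which never return to a cheaper configuration of models. With a known prior, two configurations and two difficulty levels, such a policy is optimal under structural conditions. Without a prior, a particular one has competitive ratio at most $4h(\kappa)<5.2\kappa$, where $\kappa$ depends on the success probabilities and $h$ is an explicit function. We give simpler proofs of both theorems.

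\noindent\textbf{Methodology/results:} The first theorem follows from one identity, which shows that a step down the menu is dominated in every state by a mixture of three other plans. No Bellman equation, horizon truncation or repeated rearrangement is needed. The argument dispenses with one hypothesis and covers any finite numbers of configurations and difficulty levels. The second theorem follows by comparing one sum with one integral. A separate estimate of that sum improves the ratio to $4\kappa$, and the factor $4$ is best possible for this policy.

\noindent\textbf{Managerial implications:} The case for escalation rests on how cost per success changes with difficulty. It does not require expensive configurations to succeed more often, and it holds for long menus.

\medskip
\noindent\textbf{Key words:} LLM routing, sequential search, single crossing, competitive analysis
\end{abstract}

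\section{Introduction}\label{sec:intro}

When the output of a large language model (LLM) can be verified, a failed attempt can be followed by another. The user must decide after each failure which model to pay for next, or whether to give up. Failures suggest that the task is hard, so it is natural to begin with cheap models and move toward expensive ones.

\citet{bu2026} formalize this decision within their OSCAR framework and support the natural rule with two main theorems. Their Theorem~1 shows that an Escalator policy is optimal in a two-by-two Bayesian model and describes when it stops. Its proof truncates the horizon, arranges an optimal plan into three blocks, removes the third block one call at a time, and passes to the limit along subsequences. Their Theorem~2 bounds the competitive ratio of a prior-free policy. Its proof introduces an auxiliary model, represents success by a random threshold, and compares two cost functions of that threshold. We know of no other proof of either theorem.

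We prove both theorems in full, directly from the formula for a plan's expected loss. Beyond elementary probability and calculus, we use only that a product of finite sets is compact and that a lower semicontinuous function attains its minimum on a compact set.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{Optimality from one comparison.} Suppose a plan calls configuration $b$ and then a cheaper configuration $a$. We show that some lottery over the replacements $bb$, $b$ and $ab$ does at least as well as $ba$ in every state (Lemma~\ref{lem:mix}). Hence an optimal plan stays optimal when $ba$ is changed to $bb$. An optimal plan in which no entry can be raised is therefore an Escalator (Theorem~\ref{thm:opt}).

\item \textbf{The competitive guarantee from one integral.} We bound the probability of reaching each stage of the prior-free policy by a single nonincreasing function. The expected loss is at most four times the area under that function (Theorem~\ref{thm:cr}).

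\item \textbf{Stronger conclusions.} The optimality proof applies to arbitrary finite menus and ordered difficulty levels at no extra length. A supplementary calculation gives the competitive ratio $4\kappa$ (Corollary~\ref{cor:four}). Neither theorem depends on that calculation.
\end{itemize}

\subsection{Managerial Insights}

\begin{itemize}
\item \textbf{Compare configurations by cost per success.} Suppose that an expensive configuration, once more cost-effective than a cheap one, never becomes less cost-effective on harder tasks. Then a firm loses nothing by fixing the order of the menu and tuning only the attempt counts.

\item \textbf{Choose the last configuration for the hardest task.} When success is always possible and worth pursuing, the search should settle on a configuration with the lowest cost per success at the highest difficulty. This need not be the most expensive one.
\end{itemize}

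\subsection{Related Literature}

\noindent\textbf{Escalator policies.} The model, the single-crossing condition, the prior-free policy and the two original theorems are due to \citet{bu2026}. We also retain several short steps of theirs, each proved again below. These are the adjacent-interchange identity, the bound on the number of calls, the observation that the hardest state eventually dominates, the bound on a stage's cost, and the last step that produces $h$. Table~\ref{tab:compare} shows what we replace.

\begin{table}[htbp]
\centering\small
\caption{Comparison of the proofs.}\label{tab:compare}
\begin{tabular}{@{}p{0.19\textwidth}p{0.43\textwidth}p{0.30\textwidth}@{}}
\toprule
Task & \citet{bu2026} & This paper\\
\midrule
Infinite horizon & Value iteration, a truncation bound, and subsequences for each window type & Compactness of the set of plans\\[3pt]
Escalator form & Posterior monotonicity, a three-block form, terminal replacement and repeated interchanges & One identity, applied once\\[3pt]
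Competitive bound & An auxiliary model, a random threshold, and a two-case comparison of cost functions & One sum bounded by one integral\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{LLM cascades and retries.} \citet{liu2026} study sequences that call each model at most once when only marginal success rates are known. Following work on classifier cascades, they identify the penalty for giving up with a final call that always succeeds. We use the same convention. \citet{guo2026} determine the best retry limit for a single kind of attempt, against a benchmark that knows its success probability.

\medskip
\noindent\textbf{Methodological foundations.} Ordering attempts by success probability per unit cost is classical in search theory; see \citet{ross1969} for a model with stopping. \citet{clarkson2020} give conditions under which one of two search modes dominates the other, and our comparison of a cheap call with a randomized expensive call is in that spirit. Subtracting a constant from a monotone function to match the sign of a single-crossing function is a standard device from the theory of monotone likelihood ratios \citep{karlin1956}. The factor $4$ is the familiar price of doubling in online bidding \citep{chrobak2008}, and our integral comparison is the one behind Cauchy's condensation test.

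\section{Routing Control: Optimality and Competitiveness}\label{sec:model}

This section sets up the model and states the results. Complete proofs are in the E-Companion.

\subsection{General Formulation}\label{sec:form}

\noindent\textbf{Model primitives.} The menu $\A=\{1,\dots,m\}$ lists configurations with costs $0<c_1\le\dots\le c_m$. A search for one improvement, called a \emph{window}, has a fixed hidden state $\theta\in\Theta$. In a \emph{Type~1} window, $\Theta$ is a set $\D$ of improvable states. In a \emph{Type~2} window, $\Theta=\D\cup\{o\}$. Given $\theta$, calls are independent, and a call to $a\in\A$ succeeds with probability $q_{a,\theta}$. Here $0<q_{a,\theta}<1$ on $\D$ and $q_{a,o}=0$. The first success earns $G>0$ and ends the window. Write $\gamma_{a,\theta}=c_a/q_{a,\theta}$ for the cost per success, with $\gamma_{a,o}=\infty$.

\medskip
\noindent\textbf{Plans and expected loss.} Stopping forfeits $G$. We treat it as an action $0$ with $c_0=G$ and $q_{0,\theta}=1$ for every $\theta\in\Theta$. A \emph{plan} $\pi=(a_1,a_2,\dots)$ lists the actions taken as long as all calls fail. Thus the set $\Pi$ of plans consists of the sequences in $\{0,\dots,m\}$ in which a zero is followed only by zeros. A plan is an \emph{Escalator} if its nonzero entries are nondecreasing. The expected net reward of $\pi$ in state $\theta$ is $G-L(\pi\mid\theta)$, where the \emph{loss} is
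\begin{equation}\label{eq:loss}
L(\pi\mid\theta)=\sum_{i\ge1}c_{a_i}S_{i,\theta}\in(0,\infty],
\qquad S_{i,\theta}=\prod_{k<i}(1-q_{a_k,\theta}).
\end{equation}
We write $a\sigma$ for a call to $a\in\A$ followed by the plan $\sigma$, so that
\begin{equation}\label{eq:step}
L(a\sigma\mid\theta)=c_a+(1-q_{a,\theta})L(\sigma\mid\theta).
\end{equation}

\subsection{Exact Optimality with a Known Prior}\label{sec:prior}

Let $\D$ be finite and totally ordered by difficulty, with hardest state $\bar\theta$. A \emph{belief} $\beta$ is a distribution on $\Theta$ with full support. As in \citet{bu2026}, the prior has full support, and hence so does every reachable posterior. A plan is \emph{optimal} at $\beta$ if it minimizes $L_\beta(\pi)=\sum_\theta\beta_\theta L(\pi\mid\theta)$.

\begin{assumption}\label{ass}
For all states $\theta<\theta'$ in $\D$:
\begin{enumerate}
\item[(i)] $q_{a,\theta}>q_{a,\theta'}$ for every $a\in\A$;
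\item[(ii)] for all $a<b$ in $\A$, if $\gamma_{b,\theta}<\gamma_{a,\theta}$, then $\gamma_{b,\theta'}\le\gamma_{a,\theta'}$.
\end{enumerate}
\end{assumption}

For two configurations and two improvable states, these are exactly conditions (i) and (iii) of Assumption~1 in \citet{bu2026}. We do not need their condition (ii), under which the expensive configuration succeeds at least as often as the cheap one.

\begin{lemma}[A step down is dominated]\label{lem:mix}
Suppose Assumption~\ref{ass} holds. Let $a<b$ in $\A$, and let $\sigma$ be a plan with finite loss in every state. There is a number $t\ge0$ such that, for all $\theta\in\Theta$,
\begin{equation}\label{eq:mix}
(c_b+t)\,L(ba\sigma\mid\theta)\ \ge\ c_a\,L(bb\sigma\mid\theta)+(c_b-c_a)\,L(b\sigma\mid\theta)+t\,L(ab\sigma\mid\theta).
\end{equation}
\end{lemma}

The lemma combines two ways of removing the step down. The first replaces the call to $a$ by a call to $b$ made with probability $c_a/c_b$. This has the same expected price, and it helps in the states where $b$ is more cost-effective. The second moves $a$ ahead of $b$, and it helps in the states where $a$ is more cost-effective. The effect of the first change, relative to that of the second, grows with difficulty. One weighting of the two therefore works in every state. Appendix~\ref{ec:mix} gives the calculation.

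\begin{theorem}[Optimality of escalation]\label{thm:opt}
Under Assumption~\ref{ass}, every belief $\beta$ admits an optimal Escalator plan. Moreover:
\begin{enumerate}
\item[(i)] In a Type~1 window with $G\ge\min_{a\in\A}\gamma_{a,\bar\theta}$, stopping is never strictly better than continuing. The optimal Escalator can be chosen never to stop, and the configuration that it repeats forever minimizes $\gamma_{a,\bar\theta}$.
\item[(ii)] In a Type~2 window, every optimal plan schedules at most $\lfloor G(1-\beta_o)/(\beta_oc_1)\rfloor$ calls.
\end{enumerate}
\end{theorem}

To recover Theorem~1 of \citet{bu2026}, take two configurations $A<B$ and two improvable states. Escalators are then the plans that call $A$ some $n_A$ times and $B$ some $n_B$ times, with infinite counts allowed. Their condition (iv), $G\ge\gamma_{B,\bar\theta}$, implies the hypothesis of part (i), so we may take $n_A=\infty$ or $n_B=\infty$. If also $\gamma_{B,\bar\theta}<\gamma_{A,\bar\theta}$, the repeated configuration is $B$, so $n_A$ is finite. Part (ii), applied to the prior, is their stopping bound. We prove Theorem~\ref{thm:opt} in Appendix~\ref{ec:opt}.

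\subsection{A Competitive Guarantee without a Prior}\label{sec:comp}

We now drop the prior and Assumption~\ref{ass}. The set $\D$ need not be finite or ordered.

\medskip
\noindent\textbf{Clairvoyant benchmark.} The least loss of a controller who knows $\theta$ is
\[
L^{\mathrm{CL}}(\theta)=\min\Bigl\{G,\ \min_{a\in\A}\gamma_{a,\theta}\Bigr\}.
\]
Stopping at once or repeating a best configuration attains this value. No plan does better, because $c_a\ge L^{\mathrm{CL}}(\theta)q_{a,\theta}$ for every action, while a plan with finite loss has $S_{i,\theta}\to0$ and hence $\sum_iq_{a_i,\theta}S_{i,\theta}=1$. The competitive ratio of $\pi$ is $\CR(\pi)=\sup_{\theta\in\Theta}L(\pi\mid\theta)/L^{\mathrm{CL}}(\theta)$.

\medskip
\noindent\textbf{The prior-free policy.} Fix positive weights $(s_a)_{a\in\A}$ for which
\[
\kappa=\sup_{\theta\in\D}\ \max_{a,b\in\A}\ \frac{-\log(1-q_{a,\theta})/s_a}{-\log(1-q_{b,\theta})/s_b}
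\]
is finite. Clearly $\kappa\ge1$. Define
\[
B_j=2^jc_1\quad(j\ge0),\qquad J=\max\{0,\lfloor\log_2(G/c_1)\rfloor\},\qquad R_a(B)=s_a\Bigl(\frac{B}{c_a}-1\Bigr).
\]
The plan $\EP$ runs stages $j=1,\dots,J$ and then stops. Stage $j$ uses the largest index $\alpha_j$ that maximizes $R_a(B_j)$. If $u$ is the total weight of the calls in earlier stages, it schedules
\[
n_j=\bigl\lceil (R_{\alpha_j}(B_j)-u)^+/s_{\alpha_j}\bigr\rceil
\]
calls to $\alpha_j$. With weights that minimize $\kappa$, this is Algorithm~1 of \citet{bu2026}, and the next result is their Theorem~2. Their separate Proposition~1 shows that $\EP$ is an Escalator, a fact that the bound does not use.

\begin{theorem}[Competitive ratio]\label{thm:cr}
Let $h(x)=\sup_{z>0}(1+1/z)(1-e^{-xz})$. Then
\[
\CR(\EP)\le4h(\kappa)<5.2\,\kappa.
\]
\end{theorem}

Stage $j$ costs at most $B_j$, and the final stop can be charged as stage $J+1$. The loss is therefore at most a sum of doubling budgets weighted by failure probabilities. Appendix~\ref{ec:cr} bounds this sum by an integral. A telescoping estimate of the same sum, given in Appendix~\ref{ec:four}, removes $h$.

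\begin{corollary}[The sharp constant]\label{cor:four}
We have $\CR(\EP)\le4\kappa$. There are instances with $\kappa=1$ on which $\CR(\EP)$ is arbitrarily close to $4$.
\end{corollary}

Letting $z\to0$ shows that $h(\kappa)\ge\kappa$, so this bound is never weaker than $4h(\kappa)$. At $\kappa=1$, it lowers the guarantee from about $5.19$ to $4$.

\section{Conclusion and Future Research Directions}

Both guarantees for escalation follow directly from the loss formula \eqref{eq:loss}. With a prior, a step down the menu is dominated by a mixture of nearby plans. Without one, doubling keeps the loss within four times the area under a bound on the failure probability.

We leave two questions open. One is how efficiently the optimal attempt counts in Theorem~\ref{thm:opt} can be computed for long menus. The other is the best competitive ratio over all prior-free policies, including randomized ones. The lower bound in Corollary~\ref{cor:four} concerns only $\EP$.

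\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\renewcommand{\theequation}{EC.\arabic{equation}}
\begin{center}
{\Large\bfseries E-Companion to ``Two Short Proofs for the Escalator''}
\end{center}

\section{Proofs for the Known-Prior Model (Section~\ref{sec:prior})}

\subsection{Proof of Lemma~\ref{lem:mix}}\label{ec:mix}

Set $\delta_\theta=c_aq_{b,\theta}-c_bq_{a,\theta}$ and $g_\theta=(1-q_{b,\theta})L(\sigma\mid\theta)$. Suppressing $\theta$, equation~\eqref{eq:step} gives
\begin{align*}
L(ba\sigma)-L(b\sigma)&=(1-q_b)c_a-q_ag,\\
L(bb\sigma)-L(b\sigma)&=(1-q_b)c_b-q_bg,\\
L(ba\sigma)-L(ab\sigma)&=-\delta.
\end{align*}
Multiply these equations by $c_b$, $-c_a$ and $t$, and add. The left side of \eqref{eq:mix} minus its right side equals
\[
(g_\theta-t)\,\delta_\theta .
\]
Take $t=\max\{g_\theta:\delta_\theta<0\}$, or $t=0$ if this set is empty. The product is then nonnegative whenever $\delta_\theta\le0$, which includes $\theta=o$.

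On $\D$, the sign of $\delta_\theta$ is that of $\gamma_{a,\theta}-\gamma_{b,\theta}$. So if $\delta_\theta>0$, Assumption~\ref{ass}(ii) says that every state with negative $\delta$ is easier than $\theta$. By \eqref{eq:loss} and Assumption~\ref{ass}(i), $g$ is positive and nondecreasing on $\D$. Hence $g_\theta\ge t$, and the product is again nonnegative. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}\label{ec:opt}

\noindent\underline{Choice of the plan.} The set $\Pi$ is closed in the compact product space $\{0,\dots,m\}^{\mathbb N}$. By \eqref{eq:loss}, $L_\beta$ is a sum of nonnegative continuous functions, so it is lower semicontinuous. Its minimizers therefore form a nonempty compact set, and its minimum $L^*$ is at most $G$. Choose a minimizer $\pi^*$ that maximizes the continuous function $\sum_i2^{-i}a_i$. Then
\begin{equation}\label{eq:max}
\text{no optimal plan is obtained by raising one entry of }\pi^*.
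\end{equation}

\noindent\underline{Escalator form.} Suppose $\pi^*=wba\sigma$, where $w$ is a finite string of calls and $1\le a<b$. In every state, $\sigma$ is reached with positive probability. Since $L^*<\infty$ and $\beta$ has full support, $\sigma$ has finite loss in every state, and Lemma~\ref{lem:mix} applies.

By \eqref{eq:step}, prefixing $w$ applies the same increasing affine map to all four losses in \eqref{eq:mix}. This preserves the inequality, because the coefficients on each side sum to $c_b+t$. Average over $\beta$, and use $L_\beta\ge L^*$ for the last two plans:
\[
(c_b+t)L^*\ \ge\ c_aL_\beta(wbb\sigma)+(c_b-c_a+t)L^*.
\]
Thus $wbb\sigma$ is optimal, contrary to \eqref{eq:max}. So $\pi^*$ is an Escalator.

\medskip
\noindent\underline{Proof of part (i).} Let $b\in\A$ minimize $\gamma_{b,\bar\theta}$. In every state, $c_b\le Gq_{b,\bar\theta}\le Gq_{b,\theta}$, so $c_b+(1-q_{b,\theta})G\le G$. One more call to $b$ before stopping is therefore never harmful, whatever the belief. If $\pi^*$ contained a zero, raising its first zero to $b$ would contradict \eqref{eq:max}. Hence $\pi^*$ never stops, and it eventually repeats some $a\in\A$.

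Repeating $a$ forever has loss $\gamma_{a,\theta}$. For large $i$, changing entry $i$ of $\pi^*$ to $b$ thus changes $L_\beta$ by
\[
\sum_{\theta\in\D}\beta_\theta S_{i,\theta}\,(c_b-q_{b,\theta}\gamma_{a,\theta}),
\]
which is nonnegative by optimality. By Assumption~\ref{ass}(i), $S_{i,\theta}/S_{i,\bar\theta}\to0$ geometrically for $\theta\ne\bar\theta$. Dividing by $S_{i,\bar\theta}$ and letting $i\to\infty$ gives $\gamma_{a,\bar\theta}\le\gamma_{b,\bar\theta}$.

\medskip
\noindent\underline{Proof of part (ii).} Let an optimal plan schedule $N\le\infty$ calls. Its loss in state $o$ is at least $G+Nc_1$. Hence $G\ge L^*\ge\beta_o(G+Nc_1)$, which gives the bound. \qed

\section{Proofs for the Prior-Free Model (Section~\ref{sec:comp})}

\subsection{Proof of Theorem~\ref{thm:cr}}\label{ec:cr}

\noindent\underline{The ratio.} If $G<c_1$, the plan stops at once and its ratio is $1$. Otherwise $B_J\le G<B_{J+1}$. Since $R_{\alpha_j}(B_j)\ge R_1(B_j)>0$ for $j\ge1$, stage $j$ costs at most
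\[
c_{\alpha_j}\bigl(1+R_{\alpha_j}(B_j)/s_{\alpha_j}\bigr)=B_j.
\]
Fix $\theta\in\Theta$, and let $P_j$ be the probability that all calls in the first $j$ stages fail, with $P_0=1$. Charging $B_{J+1}$ for the final stop gives
\begin{equation}\label{eq:sum}
L(\EP\mid\theta)\le\sum_{j=0}^JB_{j+1}P_j<4B_J\le4G.
\end{equation}

Now let $\theta\in\D$ and $a\in\A$, and define $z>0$ by $q_{a,\theta}=1-e^{-\kappa z}$. By the definition of $\kappa$, a call to any $b$ fails with probability at most $e^{-zs_b/s_a}$. The first $j$ stages have total weight at least $R_a(B_j)$. This holds by construction for $j\ge1$, and because $B_0\le c_a$ for $j=0$. Therefore
\begin{equation}\label{eq:tail}
P_j\le F(B_j),\qquad\text{where }F(x)=e^{-z(x/c_a-1)^+}.
\end{equation}
The function $F$ is nonincreasing, and the intervals $(B_j/2,B_j]$ are disjoint and have length $B_{j+1}/4$. Hence
\[
L(\EP\mid\theta)\le4\int_0^\infty F(x)\,dx=4c_a\Bigl(1+\frac1z\Bigr)
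=4\gamma_{a,\theta}\,(1-e^{-\kappa z})\Bigl(1+\frac1z\Bigr)\le4h(\kappa)\gamma_{a,\theta}.
\]
Since $a$ is arbitrary and $h(\kappa)\ge1$, this and \eqref{eq:sum} give $\CR(\EP)\le4h(\kappa)$.

\medskip
\noindent\underline{The constant $5.2$.} Bernoulli's inequality gives $1-e^{-\kappa z}\le\kappa(1-e^{-z})$, so $h(\kappa)\le\kappa h(1)$. The function $(1+1/z)(1-e^{-z})$ tends to $1$ at both ends of $(0,\infty)$ and exceeds $1$ at $z=1$. Its maximum is thus at a critical point, where $e^z=1+z+z^2$ and the value is $1+1/(1+z+1/z)$. The increasing function $(e^z-1-z)/z^2$ is below $1$ at $z=1.78$, because $e^{1.78}<5.94$. So the critical point has $z>1.78$ and $z+1/z>7/3$, which gives $h(1)<1.3$. \qed

\subsection{Proof of Corollary~\ref{cor:four}}\label{ec:four}

\noindent\underline{Upper bound.} Again we may assume $G\ge c_1$. By \eqref{eq:sum}, it suffices to show $L(\EP\mid\theta)\le4\kappa\gamma_{a,\theta}$ for $\theta\in\D$ and $a\in\A$. With $z$ as above, put $y=e^{-z}$ and $x_j=B_j/c_a$. By \eqref{eq:sum} and \eqref{eq:tail},
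\[
L(\EP\mid\theta)\le2c_a\sum_{j\ge0}x_jy^{(x_j-1)^+}.
\]
The mean of $v\mapsto xv^{x-1}$ over $[y,1]$ is $(1-y^x)/(1-y)$. By monotonicity, this mean is at least $xy^{x-1}$ for $x\ge1$. By concavity, it is at least $x(1+y^{x-1})/2$ for $1\le x\le2$.

Since $x_0\le1$, some $k$ has $1<x_k\le2$. The terms with $j\le k$ sum to at most
\[
x_k(1+y^{x_k-1})\le\frac{2(1-y^{x_k})}{1-y}.
\]
For $j\ge k$, the term with index $j+1$ is
\[
2y^{x_j}\cdot x_jy^{x_j-1}\le\frac{2(y^{x_j}-y^{x_{j+1}})}{1-y}.
\]
These bounds telescope to $2/(1-y)$. As $q_{a,\theta}=1-y^\kappa\le\kappa(1-y)$, we obtain $L(\EP\mid\theta)\le4c_a/(1-y)\le4\kappa\gamma_{a,\theta}$.

\medskip
\noindent\underline{Sharpness.} Fix $J\ge2$ and $0<\varepsilon<1$. Take $G=2^J$, one improvable state $\theta$, and $J+2$ configurations with costs $1$, $2^{J-1}$, and $2^j-\varepsilon$ for $1\le j\le J$. At stage $j$, the most expensive configuration $a$ with $R_a(B_j)>0$ is the one of cost $2^j-\varepsilon$. For it, $R_a(B_j)=s_a\varepsilon/(2^j-\varepsilon)<s_a$.

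Choose the weights in order of cost, starting with $s_1=1$. Make them grow so fast that each of these values $R_a(B_j)$ exceeds both the other values at its stage and the sum of all earlier weights. Then stage $j$ is a single call of cost $2^j-\varepsilon$. In the same process, make the weight $\bar s$ of the configuration of cost $2^{J-1}$ at least $\varepsilon^{-2}$ times the sum of the earlier weights.

Set $q_{a,\theta}=1-e^{-s_a/(\varepsilon\bar s)}$ for all $a\in\A$, so that $\kappa=1$. The first $J-1$ calls all fail with probability at least $e^{-\varepsilon}$, while $L^{\mathrm{CL}}(\theta)\le2^{J-1}/(1-e^{-1/\varepsilon})$. Hence
\[
\CR(\EP)\ge e^{-\varepsilon}\,(1-e^{-1/\varepsilon})\,\frac{2^{J+1}-2-J\varepsilon}{2^{J-1}},
\]
which tends to $4$ as $\varepsilon\to0$ and $J\to\infty$. \qed

\end{document}
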